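# A Calculus-Free Convergence Proof for the Exponentiated Gradient Algorithm for Mixture Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bound of Helmbold, Schapire, Singer and Warmuth on the convergence of the exponentiated gradient update ($\mathrm{EG}_\eta$) for estimating mixture proportions. The usual proofs linearize the log-likelihood and then need a sharp second order inequality, either Hoeffding's lemma or Pinsker's inequality. We show that neither is needed. If the logarithm is kept until the last step, then an exponentially large bound on the log-normalizer suffices, and such a bound follows from comparing the old and new weights one component at a time. Our proof uses only the concavity of the logarithm. It gives the original theorem for every learning rate, with a smaller constant and a better dependence on the smallest entry of the data matrix.

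## 1. Introduction

Suppose that a sample is to be modeled by a mixture of $N$ known densities, and that we want the mixture proportions of *maximum likelihood* (ML). Helmbold, Schapire, Singer and Warmuth [6] proposed the *exponentiated gradient* update $\mathrm{EG}_\eta$ for this task. Their main result (Theorem 1 of [6]) applies when the rescaled density values lie in $[r,1]$. It says that over $T$ iterations from a start vector $\mathbf w_1$, the total loss of the algorithm exceeds that of any fixed mixture $\mathbf u$ by at most

$$\frac{d_{RE}(\mathbf u\|\mathbf w_1)}{\eta}+\frac{\eta T}{8r^2},$$

where $d_{RE}$ is the relative entropy and $\eta>0$ is the learning rate.

Nearly all the work in their proof goes into showing that the normalizer $Z_t$ of the update satisfies

$$\frac{\ln Z_t}{\eta}\le 1+\frac{\eta}{8r^2}. \tag{1}$$

They use a chord bound for the exponential, a many-factor Hölder inequality, and a lemma proved by differentiating twice. The simplest proof known to us is the one given for portfolio selection by Cesa-Bianchi and Lugosi [3, Section 10.4]. It linearizes the loss and relies on Hoeffding's lemma, which is the general form of the lemma in [6]. The analysis through mirror descent [10] places the same difficulty in the strong convexity of the negative entropy, that is, in Pinsker's inequality. Tsai, Cheng and Li [11] obtain a better dependence on $r$ when $\eta<r$, using self-concordance and relative smoothness.

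Our proof does not pass through (1). We apply Jensen's inequality once, to all iterations and observations together, so that the bound on $(\ln Z_t)/\eta$ ends up inside a logarithm. It is then enough to show that

$$\frac{\ln Z_t}{\eta}\le \exp\left(\frac{\eta}{8r^2}\right). \tag{2}$$

A bound of this shape comes directly from the fact that one update multiplies each weight by a bounded factor. No derivative, variance or Taylor expansion is involved, and there is no case analysis on $r$ or $\eta$.

Several ingredients come from earlier work. The relative entropy is used as a potential exactly as in [6], following Kivinen and Warmuth [9]. Cover [4] used Jensen's inequality to bound a gap in log-likelihood by the logarithm of a gradient term. Multiplicative guarantees for exponential weights are classical [5]. Deriving such guarantees by comparing consecutive distributions is an idea of Kalai and Vempala [8], developed further by Abernethy et al. [1]. What we have not seen before is their combination to replace (1) by (2), and the short argument for Lemma 1 below, which secures the constant for all $r$.¹

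## 2. Definitions and Problem Statement

A *probability vector* has non-negative components that sum to one. The relative entropy between two such vectors in $\mathbb R^N$ is

$$d_{RE}(\mathbf u\|\mathbf v)\stackrel{\rm def}{=}\sum_{i=1}^N u_i\ln\frac{u_i}{v_i},$$

where terms with $u_i=0$ vanish.

We use the concavity of the logarithm in four familiar forms: Jensen's inequality, the weighted inequality of arithmetic and geometric means (AM–GM), the bound $1+z\le e^z$, and $d_{RE}\ge0$.

The estimation problem is the following.

**Input:** Observations $\mathbf x_1,\dots,\mathbf x_P\in[r,1]^N$, where $0<r\le1$.

**Goal:** A probability vector $\mathbf w$ that nearly maximizes

$$\mathrm{LogLike}(\mathbf w)=\frac1P\sum_{p=1}^P\ln(\mathbf w\cdot\mathbf x_p).$$

In [6] it is also assumed that $\max_i x_{p,i}=1$ for each $p$. We need only $x_{p,i}\le 1$.

The *loss* of $\mathbf w$ is $-\mathrm{LogLike}(\mathbf w)$. The *additional loss* of a sequence $\mathbf w_1,\dots,\mathbf w_T$ over a probability vector $\mathbf u$ is therefore

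$$R_T(\mathbf u)\stackrel{\rm def}{=}\sum_{t=1}^T\frac1P\sum_{p=1}^P\ln\frac{\mathbf u\cdot\mathbf x_p}{\mathbf w_t\cdot\mathbf x_p}.$$

## 3. The Update

At iteration $t$, the $\mathrm{EG}_\eta$ algorithm holds a probability vector $\mathbf w_t$ and computes

$$\mathbf g_t=\frac1P\sum_{p=1}^P\frac{\mathbf x_p}{\mathbf w_t\cdot\mathbf x_p},\qquad Z_t=\sum_{i=1}^N w_{t,i}e^{\eta g_{t,i}},\qquad w_{t+1,i}=\frac{w_{t,i}e^{\eta g_{t,i}}}{Z_t}.$$

Let $M_t=\frac1P\sum_p 1/(\mathbf w_t\cdot\mathbf x_p)$. From the formula for $\mathbf g_t$ and from $r\le x_{p,i}\le1$ we read off

$$\mathbf w_t\cdot\mathbf g_t=1\qquad\text{and}\qquad rM_t\le g_{t,i}\le M_t\le\frac1r. \tag{3}$$

We may take all components of $\mathbf w_1$, and hence of every $\mathbf w_t$, to be positive.²

## 4. Convergence and Progress

To see how much less (2) asks than (1), consider the following crude estimate, which uses only $e^z-1\le ze^z$ and (3):

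$$\ln Z_t\le Z_t-1\le\eta\sum_i w_{t,i}\,g_{t,i}\,e^{\eta g_{t,i}}\le\eta\,e^{\eta/r}.$$

This one line already proves (2), for all $\eta$, whenever $r\le1/8$. To treat every $r$ at once, the proof below subtracts the lower bound in (3) from $\mathbf g_t$ before bounding the exponential factor.

### 4.1. Convergence proof for the exponentiated-gradient algorithm

The outer inequality of (4) and inequality (5) below are the two assertions of Theorem 1 of [6]. The middle bound in (4) is what our proof actually gives.

**THEOREM 1** *Suppose that $\mathbf x_1,\dots,\mathbf x_P\in[r,1]^N$ with $r>0$, and put $\kappa=(1-\sqrt r)^2/r$. For every $\eta>0$, every start vector $\mathbf w_1$ and every probability vector $\mathbf u$, the iterates of $\mathrm{EG}_\eta$ satisfy*

$$R_T(\mathbf u)\;\le\;\frac{d_{RE}(\mathbf u\|\mathbf w_1)}{\eta}+\eta\kappa T\;\le\;\frac{d_{RE}(\mathbf u\|\mathbf w_1)}{\eta}+\frac{\eta T}{8r^2}. \tag{4}$$

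*In particular, the uniform start vector and the rate $\eta=2r\sqrt{2\ln N/T}$ give*

$$R_T(\mathbf u)\le\frac{\sqrt{2T\ln N}}{2r}. \tag{5}$$

**Proof:** By the definition of the update, the progress made at iteration $t$ is

$$d_{RE}(\mathbf u\|\mathbf w_t)-d_{RE}(\mathbf u\|\mathbf w_{t+1})=\eta\,\mathbf u\cdot\mathbf g_t-\ln Z_t. \tag{6}$$

The last term is controlled by the following lemma.

**Lemma 1** *Let $\mathbf w$ be a positive probability vector, let $\eta>0$, and let $0<m\le g_i\le M$ for all $i$. Then $c=\frac1\eta\ln\sum_i w_ie^{\eta g_i}$ satisfies*

$$c\le(\mathbf w\cdot\mathbf g)\,e^{\eta(\sqrt M-\sqrt m)^2}.$$

**Proof:** The updated weights $v_i=w_ie^{\eta(g_i-c)}$ form a probability vector. We have $\mathbf v\cdot\mathbf g\ge c$, because $\eta(\mathbf v\cdot\mathbf g-c)=d_{RE}(\mathbf v\|\mathbf w)\ge0$. We also have $w_i\ge\theta v_i$ for $\theta=e^{-\eta(M-c)}$. Hence

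$$\mathbf w\cdot\mathbf g\;=\;m+\sum_i w_i(g_i-m)\;\ge\;m+\theta(\mathbf v\cdot\mathbf g-m)\;\ge\;m+\theta(c-m)\;\ge\;c\,\theta^{\,1-m/c}.$$

The last step is AM–GM for the numbers $1$ and $\theta$ with weights $m/c$ and $1-m/c$, which are non-negative since $c\ge m$. Taking logarithms,

$$\frac1\eta\ln\frac{c}{\mathbf w\cdot\mathbf g}\;\le\;(M-c)\Bigl(1-\frac mc\Bigr)\;=\;M+m-\Bigl(c+\frac{Mm}{c}\Bigr)\;\le\;M+m-2\sqrt{Mm}.\qquad\blacksquare$$

By (3), the lemma with $M=M_t$ and $m=rM_t$ gives $\ln Z_t\le\eta e^{\eta\kappa}$. Write $D=d_{RE}(\mathbf u\|\mathbf w_1)$. Summing (6) over $t$ and using $d_{RE}(\mathbf u\|\mathbf w_{T+1})\ge0$, we find that $\sum_t\mathbf u\cdot\mathbf g_t\le Te^{\eta\kappa}+D/\eta$. Jensen's inequality over the $TP$ pairs $(t,p)$ now yields

$$\frac{R_T(\mathbf u)}{T}\;\le\;\ln\left(\frac1T\sum_{t=1}^T\mathbf u\cdot\mathbf g_t\right)\;\le\;\ln\left(e^{\eta\kappa}+\frac{D}{\eta T}\right)\;\le\;\eta\kappa+\frac{D}{\eta T}, \tag{7}$$

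since $e^a+b\le e^a(1+b)\le e^{a+b}$ for $a,b\ge0$. This is the first inequality of (4). The second holds because $\sqrt r(1-\sqrt r)\le1/4$, so that $\kappa\le1/(16r^2)$.

For the uniform start vector we have $D\le\ln N$, and the stated rate makes both $(\ln N)/\eta$ and $\eta T/(8r^2)$ equal to $\sqrt{2T\ln N}/(4r)$. This proves (5). (If $N=1$, both sides of (5) are zero.) ∎

### 4.2. Comparison with earlier proofs and bounds

The proof in [6] establishes, for each $t$ and every $\mathbf u$, that

$$\eta\bigl(\mathrm{LogLike}(\mathbf u)-\mathrm{LogLike}(\mathbf w_t)\bigr)\le d_{RE}(\mathbf u\|\mathbf w_t)-d_{RE}(\mathbf u\|\mathbf w_{t+1})+\frac{\eta^2}{8r^2}.$$

By (3) and (6), the case $\mathbf u=\mathbf w_t$ of this inequality is exactly (1). So any proof along that route must establish (1). Lemma 1 is not (1) in disguise: for $r<1$ and large $\eta$, its bound on $\ln Z_t$ is exponentially weaker. The logarithm in (7) absorbs the difference.

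The argument of [3] is also short, and our saving over it lies in the tools more than in the number of lines. To make that argument self-contained, one differentiates $\ln Z_t$ twice in $\eta$, identifies the second derivative as a variance under a tilted distribution, bounds this variance by a quarter of the squared range, and applies Taylor's theorem. Here those steps give way to the comparison $w_i\ge\theta v_i$ and the concavity of the logarithm.

The elementary proof also gives more. The term $\eta\kappa T$ is at most half of $\eta T/(8r^2)$ for every $r$, and it is less than $\eta T/r$. For $r<1$ and $N\ge2$, the uniform start vector and the rate $\eta=\sqrt{\ln N/(\kappa T)}$ turn (4) into

$$R_T(\mathbf u)\le2\left(\frac1{\sqrt r}-1\right)\sqrt{T\ln N}.$$

Thus some iterate has log-likelihood within $\epsilon$ of the maximum as soon as $T\ge4\ln N/(\epsilon^2r)$, where [6] requires $T\ge\ln N/(2\epsilon^2r^2)$.

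This order of dependence on $r$ is not new. In the on-line setting, Theorem 8 and Proposition 12 of [11] give the bound $d_{RE}(\mathbf u\|\mathbf w_1)/\eta+\eta T/(r-\eta)$ for $\eta<r$. The middle bound of (4) is smaller and places no restriction on $\eta$.

## 5. Applications and future research

Our proof never uses the fact that the observations are the same at each iteration. It therefore holds unchanged when $\mathbf x_p$ is replaced by $\mathbf x_{t,p}$, and the case $P=1$ gives the guarantee for on-line portfolio selection in [7]. The bound in [6] for data with zero entries is deduced there from the main theorem, so it too can be proved without Hoeffding's lemma.

We have not tried to optimize $\kappa$. The proof of Lemma 1 discards the term $d_{RE}(\mathbf v\|\mathbf w)$, and it would be interesting to know whether an equally elementary argument can retain it and reach the best constant in (4).

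## Notes

1. The inequality in Lemma 1 can also be deduced from Birkhoff's contraction theorem [2], applied to the map $\mathbf w\mapsto(\mathbf w\cdot\mathbf g,\sum_i w_i)$. We make no use of that theorem.
2. If $w_{1,i}=0<u_i$ for some $i$, then $d_{RE}(\mathbf u\|\mathbf w_1)=\infty$ and there is nothing to prove. Otherwise each component that vanishes in $\mathbf w_1$ also vanishes in $\mathbf u$ and in every $\mathbf w_t$, and it can be deleted.
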